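\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{fullpage}
\usepackage{algorithm,algorithmicx,algpseudocode}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\best}{best}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Submodular Matchoid Secretary Problem with Long Shortlists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \textit{submodular matroid secretary problem with shortlists}, $n$ items arrive in random order, and each must be shortlisted or rejected on arrival. The algorithm earns the value of the best feasible subset of its shortlist under a monotone submodular function. Known algorithms use shortlists whose size is about the rank $k$. Their ratios do not exceed $1-1/e$, and they decay like $1/(p+1)$ under $p$-matchoid constraints. We ask how long a shortlist must be before it contains something better, when computation and memory are free.

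We show that the optimal ratio stays at $1-1/e$ over a very wide range of lengths, whatever the value of $p$, and that this range ends at $n^{1-\Theta(1/k)}$. A shortlist of size independent of $n$ achieves $1-1/e-\epsilon$ on every $p$-matchoid. A shortlist of size $2^{-C}n^{1-C/k}$, where $C=\mathrm{poly}(1/\epsilon)$, cannot beat $1-1/e+\epsilon$ even on a uniform matroid. For $k\ge\log n$ this rules out shortlists holding a small constant fraction of all items. The previous bound for shortlists of size $o(n)$ was $7/8$. Finally, a shortlist of size $O(n^{1-1/(2k+1)})$ achieves $2/3-\epsilon$ on every linear $p$-matchoid, while no shortlist of size $o(n)$ beats $11/16$ on a partition matroid of rank two. Our first algorithm also gives the optimal ratio for $p$-matchoids in random order streams with a buffer of size independent of $n$.
\end{abstract}

\section{Introduction}

Many selection tasks, such as hiring a team or summarizing a data set, ask for a feasible set of items that maximizes a monotone submodular function. Often the items are seen one at a time, and most of them must be given up long before the input ends. Secretary problems and streaming problems are the two standard ways to measure what this costs.

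In both settings it is customary to compare with the best efficient offline algorithm. For a cardinality constraint the benchmark is $1-1/e$, which polynomially many value queries cannot beat~\cite{NW}. For a $p$-matchoid it tends to zero with $p$, because of the hardness of $p$-dimensional matching~\cite{HSS}. These benchmarks concern computation. They do not tell us how much is lost merely by giving up items early.

\paragraph{The shortlist model.}
Agrawal, Shadravan and Stein~\cite{ASS} let a secretary algorithm hold on to more items than it may finally use. For a cardinality constraint $k$, they obtained the ratio $1-1/e-\epsilon-O(1/k)$ with a shortlist of size $O(k)$. They also showed that a shortlist of size $o(n)$ cannot beat $7/8+o(1)$, even with unlimited computation. Shadravan~\cite{Sha} carried the model over to matroids and $p$-matchoids of rank $k$, with the ratio $\frac1{p+1}(1-e^{-(p+1)}-\epsilon-O(1/k))$ for a shortlist of size $O(k)$. Later work improved the dependence of the size on $\epsilon$~\cite{Sha2,LRVZ}.

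\paragraph{Long shortlists.}
In~\cite{Sha} the value of an algorithm is that of the \emph{best} feasible subset of its shortlist, whether or not this subset is easy to find. The optimal ratio therefore rises to $1$ as the shortlist grows from $k$ items to $n$. We ask where this rise takes place. Does the loss of a factor $p$ persist for every shortlist whose size is independent of $n$? And how long must a shortlist be before it contains a solution better than $1-1/e$?

\subsection{Problem definition}
A \emph{$p$-matchoid} on a finite set $\cN$ is given by matroids $\cM_\ell$ on ground sets $\cN_\ell\subseteq\cN$, with each item in at most $p$ of the sets $\cN_\ell$. A set $S$ is \emph{feasible} if $S\cap\cN_\ell$ is independent in $\cM_\ell$ for all $\ell$. The \emph{rank} $k$ is the largest size of a feasible set. A matroid is a $1$-matchoid. The matchoid is \emph{linear} if all $\cM_\ell$ are representable over one field. Examples are uniform, partition and graphic matroids, their intersections, and matchings in hypergraphs. By adding a free matroid, we may assume that every item lies in some $\cN_\ell$.

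The algorithm knows the matchoid and $n$. The items of an unknown pool $\cU\subseteq\cN$ of size $n$ arrive in uniformly random order. The objective $f$ is monotone and submodular, with $f(\emptyset)=0$. The algorithm may query $f$ on any set of items that have arrived, including rejected ones. When an item arrives, the algorithm must either add it to the shortlist $A$ or reject it for good. Let $S^*\subseteq\cU$ be a feasible set of maximum value, and put
\[
\OPT=f(S^*),\qquad \ALG=\Ex\big[\max\{f(S): S\subseteq A,\ S\text{ feasible}\}\big].
\]
The algorithm has \emph{competitive ratio $c$ with a shortlist of size $\eta$} if, on every instance, $|A|\le\eta$ always and $\ALG\ge c\cdot\OPT$. Time, memory and the number of queries are unrestricted.

\subsection{Our Results}
Our main result is that even a very long shortlist cannot beat $1-1/e$.

\begin{restatable}{theorem}{thmHard}\label{thm:hard}
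For every $\epsilon\in(0,1)$ there is $C=O(\epsilon^{-9})$ with the following property. If $1\le k\le\eta\le 2^{-C}n^{1-C/k}$, then no online algorithm with a shortlist of size $\eta$ has a competitive ratio above $1-\frac1e+\epsilon$ for the uniform matroid of rank $k$ on $n$ items.
\end{restatable}

For a large constant $k$, this covers shortlists of size $n^{0.99}$. For $\log_2n\le k\le 4^{-C}n$, it covers shortlists of size $4^{-C}n$. The constant $1-1/e$ is optimal by~\cite{ASS}. We show that it can be reached on every $p$-matchoid.

\begin{restatable}{theorem}{thmMatchoid}\label{thm:matchoid}
For every $\epsilon\in(0,1)$, Algorithm~\ref{alg:short} has competitive ratio $1-\frac1e-\epsilon$ on every $p$-matchoid of rank $k$, with a shortlist whose size $\eta_\epsilon(k,p)$ does not depend on $n$.
\end{restatable}

Our $\eta_\epsilon(k,p)$ is doubly exponential in a polynomial of $k/\epsilon$. Theorem~\ref{thm:matchoid} thus determines the optimal ratio, but it does not replace the efficient algorithms with shortlists of size $O(k)$. Next, we show that the range of Theorem~\ref{thm:hard} is the right one.

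\begin{restatable}{theorem}{thmLong}\label{thm:long}
For every $\epsilon\in(0,1)$, Algorithm~\ref{alg:long} has competitive ratio $\frac23-\epsilon$ on every linear $p$-matchoid of rank $k$, with a shortlist of size $3\cdot4^p\epsilon^{-1}n^{1-1/(2k+1)}$.
\end{restatable}

Fix $p$ and a ratio $c$ with $1-1/e<c<2/3$. The shortest shortlist that achieves $c$ on linear $p$-matchoids then has size $n^{1-\Theta(1/k)}$, up to a constant factor, for all $k\le n$. (If $k$ is too large for Theorem~\ref{thm:hard}, the lower bound follows from $\eta\ge ck$, which $f(S)=|S|$ forces.) The constant $2/3$ is within $1/48$ of optimal for sublinear shortlists.

\begin{restatable}{theorem}{thmRankTwo}\label{thm:ranktwo}
For every $n\ge2$ there is a partition matroid of rank two on $n$ items for which no online algorithm with a shortlist of size $\eta$ has a competitive ratio above $\frac{11}{16}+\frac\eta n$.
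\end{restatable}

We leave open the exact constant between $2/3$ and $11/16$, and whether Theorem~\ref{thm:long} needs linearity. Our last result is for the streaming setting.

\begin{restatable}{theorem}{thmStream}\label{thm:stream}
For every $\epsilon\in(0,1)$ there is a one-pass random order streaming algorithm for $p$-matchoids of rank $k$ whose output has expected value at least $(1-\frac1e-\epsilon)\OPT$. The number of items in its buffer depends only on $k$, $p$ and $\epsilon$.
\end{restatable}

\subsection{Related Work}
For the \textit{submodular secretary problem} without a shortlist, Abdi et al.~\cite{Abdi} recently found the optimal ratios for monotone objectives. These are $1/e$ on matroids, and $1-1/e$ under a cardinality constraint as $k\to\infty$. Their upper bound of $1-1/e$ allows unlimited computation, and it is the closest result to Theorem~\ref{thm:hard}. It is stated for algorithms that accept $k$ items, and it uses disjoint hidden groups in which an accepted item is unlikely to have a later partner. We expect that argument to extend to short shortlists. The contribution of Theorem~\ref{thm:hard} is its range, which we reach with a large family of overlapping hidden sets.

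Submodular functions with exponentially many hidden \textit{peaks} were introduced by Dobzinski and Vondr\'ak~\cite{DV}. In their construction, a set that has the size of a peak but is far from all peaks still has about $3/4$ of a peak's value. Lemma~\ref{lem:peaks} lowers this to $1-1/e$. Hiding the optimum as the luckiest of many random sets is an idea of Babaioff, Immorlica and Kleinberg~\cite{BIK}.

In \textit{random order streaming}, Liu et al.~\cite{LRVZ} proved that small memory cannot beat $1-1/e$. This does not bound shortlist algorithms, which may remember everything. Buchbinder et al.~\cite{BFLS} use a buffer nearly linear in $k$ and exhaustive search to obtain about $0.555$ for matroids and $1/(p+1)$ for $p$-matchoids. In adversarial order, a buffer independent of $n$ suffices to optimize linear objectives exactly over $p$-matchoids~\cite{HW}. It also gives $1/2$ for submodular objectives over the intersection of $p$ matroids~\cite{FNSZ2}, and $1/2$ cannot be beaten in that order~\cite{FNSZ}.

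Our algorithms borrow several tools. The windows, the rule of shortlisting running maxima, and the exchange in Lemma~\ref{lem:move} follow~\cite{ASS}; a similar coupling is used in~\cite{Abdi}. The branching in Lemma~\ref{lem:top} adapts the representative sets of Huang and Ward~\cite{HW}. Lemma~\ref{lem:twothirds} is the calculation behind the two-player protocol of Feldman et al.~\cite{FNSZ}. Lemma~\ref{lem:rep} is the usual argument for representative families in linear matroids~\cite{Lov,Marx}. The counting in Lemma~\ref{lem:critical} follows Clarkson and Shor~\cite{CS} and the minimal fragments of Park and Pham~\cite{PP}.

\section{Algorithm description}\label{sec:alg}
We write $\Delta_f(u|S)=f(S+u)-f(S)$. Both algorithms draw $n$ independent uniform numbers from $[0,1]$ and assign them to the arrivals in increasing order. The items of $\cU$ thereby receive independent uniform \emph{timestamps}. Both algorithms also have a \emph{cap}: they skip any addition that would make $|A|$ exceed $\eta$. We analyze them without the cap and account for it at the end.

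\subsection{Shortlists of size independent of $n$}
Set
\[
T=\lceil 2k^2/\epsilon\rceil,\qquad N=\lceil4k/\epsilon\rceil\,T^k,\qquad D=pk(T+1)^k .
\]
Divide $[0,1]$ into $T$ equal intervals. The \emph{window} $W_t$ consists of the items with timestamps in the $t$-th interval, and $\tau(u)$ is the index of the window of $u$. The \emph{offset} of an item is its relative position in its interval. The offsets are independent and uniform in $[0,1]$, and they are independent of $\tau$.

The algorithm never commits to a partial solution. It keeps every item that is the best of its window for some guess about the rest of the solution. A guess has one part for the objective and one for the constraint.

\begin{definition}[Scores and tests]\label{def:top}
A \emph{score} over a set $X$ is a multiset $\Sigma$ of $N$ subsets of $X$, each of size at most $k$. It orders the items $u$ by decreasing $\sum_{S\in\Sigma}\Delta_f(u|S)$, with ties broken by a fixed order of $\cN$.

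A \emph{test} is a list of at most $D$ pairs $(\ell,Z)$, where $Z$ is independent in $\cM_\ell$ and $|Z|\le k$. An item $u$ \emph{passes} the test if $\{u\}$ is feasible and, for every pair, $u$ lies outside the span $\spn_\ell(Z)$ of $Z$ in $\cM_\ell$.

The set $\Top(X,B)$ consists of all $u\in B$ such that, for some score over $X$ and some test, $u$ is the first passing item of $B$ in the order of the score.
\end{definition}

Computing $\Top(X,B)$ requires values of $f$ only on subsets of $X\cup B$.

\begin{algorithm}[ht]
\caption{\bf Shortlist of size independent of $n$}\label{alg:short}
\begin{algorithmic}[1]
\State Initialize $A\leftarrow\emptyset$ and $X_0\leftarrow\emptyset$.
\For{$t=1,\ldots,T$}
 \For{each arriving item $u\in W_t$}
  \State Let $B$ be the set of items of $W_t$ seen so far, including $u$.
  \State If $u\in\Top(X_{t-1},B)$ and the offset of $u$ is at least $\epsilon/4$, add $u$ to $A$.
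 \EndFor
 \State $X_t\leftarrow X_{t-1}\cup\Top(X_{t-1},W_t)$
\EndFor
\State Return $A$.
\end{algorithmic}
\end{algorithm}

\subsection{Shortlists of size $n^{1-1/(2k+1)}$}
The second algorithm shortlists an initial sample. Afterwards it rejects items as long as the sample can stand in for all the rejected items together.

\begin{definition}[Profile]
A set $B$ is \emph{compatible} with a feasible set $K\subseteq\cN$ if $B\cap K=\emptyset$ and $B\cup K$ is feasible. For $V\subseteq\cU$ and $j\in\{1,2\}$, let
\[
\best_j(K,V)=\max\{f(B_1\cup\dots\cup B_j):\ \text{each }B_i\subseteq V\text{ is compatible with }K\}.
\]
The \emph{profile} of $V$ is the vector of these numbers, over all $j$ and $K$.
\end{definition}

Every coordinate of the profile is nondecreasing in $V$. Computing it requires values of $f$ only on subsets of $V$.

\begin{algorithm}[ht]
\caption{\bf Long shortlist}\label{alg:long}
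\begin{algorithmic}[1]
\State $\rho\leftarrow\min\{1,\ 2\cdot4^pn^{-1/(2k+1)}\}$
\State Shortlist every item with timestamp at most $\rho$. Call this set $A_0$, and set $V\leftarrow A_0$.
\For{each later item $u$}
 \If{$V+u$ and $V$ have the same profile}
  \State Reject $u$ and set $V\leftarrow V+u$.
 \Else
  \State Add $u$ to the shortlist $A$.
 \EndIf
\EndFor
\State Return $A$.
\end{algorithmic}
\end{algorithm}

\section{Preliminaries}
We use three known facts. For the first, see~\cite{FMV}.

\begin{lemma}\label{lem:sub}
For all sets $S,S'$ we have $\sum_{u\in S'}\Delta_f(u|S)\ge f(S')-f(S)$. If $S(\alpha)$ contains each item of $S$ independently with probability $\alpha$, then $\Ex[f(S(\alpha))]\ge\alpha f(S)$.
\end{lemma}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
If $Y$ is binomial with mean at most $\mu$, then $\Pr[Y\ge r]\le(e\mu/r)^r$ for all $r>0$.
\end{lemma}

\begin{lemma}[Skew Bollob\'as theorem for subspaces~\cite{Lov,Fra}]\label{lem:bollobas}
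Let $P_1,\ldots,P_m$ and $Q_1,\ldots,Q_m$ be subspaces of dimension at most $d$ of a vector space over any field. Suppose that $P_a\cap Q_a=\{0\}$ for all $a$, and $P_a\cap Q_b\ne\{0\}$ for all $a<b$. Then $m\le\binom{2d}{d}$.
\end{lemma}

\subsection{Some useful properties of scores, tests and profiles}

\begin{lemma}\label{lem:top}
The operator $\Top$ has the following properties.
\begin{enumerate}
\item[(i)] If $B'\subseteq B$, then $\Top(X,B)\cap B'\subseteq\Top(X,B')$.
\item[(ii)] If $\Top(X,B)\subseteq B'\subseteq B$, then $\Top(X,B')=\Top(X,B)$.
\item[(iii)] $|\Top(X,B)|\le r(|X|)$, where $r(x)=(x+1)^{kN}(pD+1)^{kD}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a score and a test. If the first passing item of $B$ lies in $B'$, it is also the first passing item of $B'$. If $B$ has no passing item, neither has $B'$. This gives (i) and (ii).

There are at most $(|X|+1)^{kN}$ scores, so for (iii) we fix one. Take a test $(\ell_1,Z_1),(\ell_2,Z_2),\ldots$ that some item of $B$ passes. Start with empty sets $Z'_1,Z'_2,\ldots$ and repeat the following step. Let $u$ be the first item of $B$ such that $\{u\}$ is feasible and $u\notin\spn_{\ell_a}(Z'_a)$ for every nonempty $Z'_a$. If $u$ passes the test, stop. Otherwise choose $a$ with $u\in\spn_{\ell_a}(Z_a)$ and add $u$ to $Z'_a$. Record $a$, and record which of the at most $p$ matroids containing $u$ is $\cM_{\ell_a}$.

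Each $Z'_a$ remains an independent subset of $\spn_{\ell_a}(Z_a)$. Hence no passing item is ever skipped, and the process stops at the first passing item after at most $kD$ additions. The run can be replayed from the record without knowing the test, so the record determines this item. There are at most $(pD+1)^{kD}$ records.
\end{proof}

Define $m_0=0$ and $m_t=m_{t-1}+r(m_{t-1})$. Then $|X_t|\le m_t$ in Algorithm~\ref{alg:short}, and $m_T$ depends only on $k$, $p$ and $\epsilon$.

\begin{lemma}\label{lem:rep}
Suppose that the matchoid is linear. Every $Z\subseteq\cU$ has a family $\cG(Z)$ of at most $2\cdot16^{pk}$ subsets, each of size at most $2k$, such that for all $j$ and $K$ some $G\in\cG(Z)$ satisfies $\best_j(K,G)=\best_j(K,Z)$.
\end{lemma}
\begin{proof}
Let $E$ be the direct sum of the spaces in which the matroids are represented. For a feasible set $B$, let $L(B)\subseteq E$ be the span of all vectors that represent items of $B$. Its dimension is at most $pk$. A feasible set $B$ is compatible with a feasible set $K$ if and only if $L(B)\cap L(K)=\{0\}$.

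Fix $j$, and list the $j$-tuples of feasible subsets of $Z$ in nonincreasing order of the value of their union. Call a tuple \emph{leading} if, for some $K$, it is the first tuple whose members are all compatible with $K$. Number the leading tuples in list order. If the $a$-th one is $(B_1,\ldots,B_j)$, with witness $K$, define subspaces of $E^j$ by
\[
P_a=L(B_1)\oplus\dots\oplus L(B_j),\qquad Q_a=L(K)\oplus\dots\oplus L(K).
\]
They satisfy the hypotheses of Lemma~\ref{lem:bollobas} with $d=2pk$. So there are at most $16^{pk}$ leading tuples. Let $\cG(Z)$ consist of the unions $B_1\cup\dots\cup B_j$ of the leading tuples, for $j=1,2$.
\end{proof}

\section{Analysis of the algorithms}

\subsection{The ratio $1-1/e$ for $p$-matchoids}
The factor $p$ in~\cite{Sha} arises because a new item may evict $p$ old ones. We avoid evictions. For each $o\in S^*$ and each window $t$, we designate a \emph{proxy} $\sigma(o,t)$ that will take the place of $o$ if $o$ arrives in that window. Proxies are used only in the analysis. Let $H_t=(X_1,\ldots,X_t)$, which is a function of $\tau$, and let
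\[
S_t=\{\sigma(o,\tau(o)):\ o\in S^*,\ \tau(o)\le t\}.
\]
It is essential that $\sigma(o,t)$ depend on $\tau$ only through $H_t$.

\begin{lemma}\label{lem:proxy}
The proxies can be chosen so that $\sigma(o,t)$ is a function of $H_t$ and the following hold.
\begin{enumerate}
\item[(a)] $S_t$ is a feasible subset of $X_t$.
\item[(b)] If $o\in X_t\setminus X_{t-1}$, then $\sigma(o,t)=o$.
\item[(c)] $\Ex[\Delta_f(\sigma(o,t)|S_{t-1})\mid\tau(o)=t]\ge\Ex[\Delta_f(o|S_{t-1})\mid\tau(o)=t]-\frac{\epsilon}{4k}\OPT$.
\end{enumerate}
\end{lemma}
\begin{proof}
We define the proxies in increasing order of $t$, and for each $t$ in a fixed order of $S^*$. Let $L_o$ consist of $o$ and its proxies defined so far. We maintain the following invariant: every choice of one item from each $L_o$ gives distinct items that form a feasible set. This holds at the start.

Consider the pair $(o,t)$ and a value of $H_t$. If $o\in X_t\setminus X_{t-1}$, or if $\Pr[\tau(o)=t\mid H_t]=0$, set $\sigma(o,t)=o$. Otherwise we construct a test and a score.

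There are at most $(T+1)^k$ sets $I$ obtained by choosing one item from each $L_{o'}$ with $o'\ne o$. The test consists of the pairs $(\ell,I\cap\cN_\ell)$ with $I\cap\cN_\ell\neq\emptyset$, over all these $I$. It has at most $D$ pairs. An item $u$ passes it exactly when $u\notin I$ and $I+u$ is feasible for every $I$. Thus $o$ passes, and adding any passing item to $L_o$ preserves the invariant.

Let $q$ be the distribution of $S_{t-1}$ given the value of $H_t$ and the event $\tau(o)=t$. By induction it is supported on subsets of $X_{t-1}$ of size at most $k$. The support has at most $T^k$ members, since $S_{t-1}$ is determined by $H_t$ and the windows of the items of $S^*$. Round the probabilities up or down to multiples of $1/N$, keeping their sum equal to one. The resulting distribution $q'$ defines a score over $X_{t-1}$, and
\[
\|q-q'\|_1\le T^k/N\le\epsilon/(4k).
\]

Let $\sigma(o,t)$ be the first passing item of $X_t\setminus X_{t-1}$ in the order of this score. To see that it exists, take any outcome with the given $H_t$ and with $\tau(o)=t$. Then $o\in W_t$ passes, so $W_t$ has a first passing item. That item lies in $\Top(X_{t-1},W_t)=X_t\setminus X_{t-1}$. It is therefore $\sigma(o,t)$, and it precedes $o$.

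This construction depends only on $H_t$, and (b) is immediate. In all cases $\sigma(o,\tau(o))\in X_{\tau(o)}$, so the invariant gives (a). For (c) we need only consider the values of $H_t$ for which we constructed a score. The function $S\mapsto\Delta_f(\sigma(o,t)|S)-\Delta_f(o|S)$ has nonnegative mean under $q'$. Its absolute value is at most $\OPT$, because both items are feasible singletons. Its mean under $q$ is thus at least $-\frac{\epsilon}{4k}\OPT$. Averaging over $H_t$ gives (c).
\end{proof}

The next lemma removes the conditioning from the right side of (c).

\begin{lemma}\label{lem:move}
For all $o\in S^*$ and $t$, we have $\Ex[\Delta_f(o|S_{t-1})\mid\tau(o)=t]\ge\Ex[\Delta_f(o|S_{t-1})]$.
\end{lemma}
\begin{proof}
Fix the windows of all items other than $o$. Let $S^{(t')}$ be the value of $S_{t-1}$ when $\tau(o)=t'$. Since $\tau(o)$ is independent of the other windows, it suffices to show that $\Delta_f(o|S^{(t)})\ge\Delta_f(o|S^{(t')})$ for every $t'$.

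If $t'\ge t$, the two sets are equal. Suppose that $t'<t$, and consider the run with $\tau(o)=t'$. If $o\in X_{t'}$, then $o\in S^{(t')}$ by Lemma~\ref{lem:proxy}(b), so $\Delta_f(o|S^{(t')})=0$. If $o\notin X_{t'}$, then by Lemma~\ref{lem:top}(ii), moving $o$ to window $t$ leaves $H_{t-1}$ unchanged. All proxies for windows before $t$ are then unchanged as well. Hence $S^{(t)}\subseteq S^{(t')}$, and submodularity gives the inequality.
\end{proof}

\begin{lemma}\label{lem:value}
$\Ex[f(S_T)]\ge(1-\frac1e-\frac\epsilon2)\OPT$.
\end{lemma}
\begin{proof}
Let $b=|S^*\cap W_t|$. The increment $f(S_t)-f(S_{t-1})$ is at least the marginal value of any one of the $b$ new proxies, and each of these values is at most $\OPT$. Therefore
\[
f(S_t)-f(S_{t-1})\ge\sum_{o\in S^*\cap W_t}\Delta_f(\sigma(o,t)|S_{t-1})-\binom b2\OPT .
\]
We have $\Ex\binom b2\le k^2/(2T^2)\le\epsilon/(4T)$. By Lemmas~\ref{lem:proxy}(c), \ref{lem:move} and~\ref{lem:sub},
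\begin{align*}
\Ex[f(S_t)]-\Ex[f(S_{t-1})]&\ge\frac1T\sum_{o\in S^*}\Ex[\Delta_f(o|S_{t-1})]-\frac{\epsilon}{2T}\OPT\\
&\ge\frac1T\Big(\big(1-\tfrac\epsilon2\big)\OPT-\Ex[f(S_{t-1})]\Big).
\end{align*}
Solving the recursion gives $\Ex[f(S_T)]\ge(1-(1-1/T)^T)(1-\epsilon/2)\OPT$.
\end{proof}

\thmMatchoid*
\begin{proof}
Condition on $\tau$, which fixes $S_T$ and all $X_t$. By Lemma~\ref{lem:top}(i), every item of $X_T$ with offset at least $\epsilon/4$ is shortlisted. Lemma~\ref{lem:sub} gives $\Ex[f(S_T\cap A)\mid\tau]\ge(1-\epsilon/4)f(S_T)$. By Lemma~\ref{lem:value}, the ratio without the cap is at least $1-1/e-3\epsilon/4$.

To bound $|A|$, again condition on $\tau$, and let $W_t^s$ be the set of items of $W_t$ with offset at most $s$. For $u\in W_t$,
\[
\Pr[u\in A]=\int_{\epsilon/4}^1\Pr[u\in\Top(X_{t-1},W_t^s+u)]\,ds=\int_{\epsilon/4}^1\Pr[u\in\Top(X_{t-1},W_t^s)]\,\frac{ds}s .
\]
Summing over $u$ and $t$ and using Lemma~\ref{lem:top}(iii), we get $\Ex|A|\le m_T\ln(4/\epsilon)$. Set $\eta_\epsilon(k,p)=(4/\epsilon)\,m_T\ln(4/\epsilon)$. By Markov's inequality the cap changes the run with probability at most $\epsilon/4$, which costs at most $\frac\epsilon4\OPT$.
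\end{proof}

\subsection{The ratio $2/3$ for linear $p$-matchoids}

\begin{lemma}\label{lem:twothirds}
Without the cap, the shortlist of Algorithm~\ref{alg:long} always contains a feasible set of value at least $\frac23\OPT$.
\end{lemma}
\begin{proof}
Consider the final set $V$, which has the same profile as $A_0$. Put $R=S^*\cap V$ and $K=S^*\setminus V$. Then $K\subseteq A$, and $R$ is compatible with $K$. Let $B\subseteq A_0$ attain $\best_1(K,V)$, and let $B_1,B_2\subseteq A_0$ attain $\best_2(K,V)$. Then $f(B)\ge f(R)$ and $f(B_1\cup B_2)\ge f(B\cup R)$. By submodularity and monotonicity,
\begin{align*}
f(B\cup K)+f(B\cup R)&\ge f(S^*)+f(B)\ge\OPT+f(R),\\
f(B_1\cup K)+f(B_2\cup K)&\ge f(B_1\cup B_2)+f(K)\ge f(B\cup R)+f(K).
\end{align*}
Adding these and using $f(R)+f(K)\ge\OPT$ gives
\[
f(B\cup K)+f(B_1\cup K)+f(B_2\cup K)\ge2\,\OPT .
\]
All three sets are feasible subsets of $A$.
\end{proof}

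\begin{lemma}\label{lem:critical}
For a linear $p$-matchoid, $\Ex|A\setminus A_0|\le4k\cdot16^{pk}\rho^{-2k}$.
\end{lemma}
\begin{proof}
Call $Y\subseteq\cU\setminus A_0$ \emph{critical} if it is inclusion-minimal such that $A_0\cup Y$ and $A_0$ have different profiles. Suppose that $u\notin A_0$ is shortlisted, and consider $V$ at that moment. Then $(V+u)\setminus A_0$ contains a critical set. This set contains $u$, because all sets between $A_0$ and $V$ have the same profile. So $A\setminus A_0$ is covered by the critical sets.

Let $Y$ be critical and put $Z=A_0\cup Y$. For some $j$ and $K$ we have $\best_j(K,Z)>\best_j(K,A_0)$. Choose $G\in\cG(Z)$ for this pair, as in Lemma~\ref{lem:rep}. Adding $G\setminus A_0\subseteq Y$ to $A_0$ already changes the profile. By minimality, $Y\subseteq G$. In particular $|Y|\le2k$.

The probability that $A_0$ equals a given set $Z$ is $\pi(Z)=\rho^{|Z|}(1-\rho)^{n-|Z|}$. Group the pairs $(A_0,Y)$ by their union. The expected number of critical sets is then at most
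\[
\sum_{Z}\sum_{G\in\cG(Z)}\sum_{Y\subseteq G}\pi(Z)\Big(\frac{1-\rho}\rho\Big)^{|Y|}
=\sum_Z\pi(Z)\sum_{G\in\cG(Z)}\rho^{-|G|}\le2\cdot16^{pk}\rho^{-2k}.\qedhere
\]
\end{proof}

\thmLong*
\begin{proof}
If $\rho=1$, all items fit in the shortlist. Otherwise Lemma~\ref{lem:critical} gives
\[
\Ex|A|\le\rho n+4k\cdot16^{pk}\rho^{-2k}=(2\cdot4^p+4k\cdot4^{-k})\,n^{1-1/(2k+1)}\le3\cdot4^p\,n^{1-1/(2k+1)}.
\]
By Markov's inequality the cap changes the run with probability at most $\epsilon$. In all other runs Lemma~\ref{lem:twothirds} applies.
\end{proof}

\section{Upper bounds on the competitive ratio}
To prove Theorem~\ref{thm:hard} we hide many independent random sets in the pool. Each is typically much smaller than $k$, but there are so many that one of them reaches size $k$. We first build a function that rewards only large intersections with the hidden sets. We then show that an online shortlist has no such intersection.

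\subsection{A function with many peaks}

\begin{lemma}\label{lem:peaks}
Let $0<\delta\le1/20$, let $\lambda=\delta^8/200$, and let $k\ge1$. To every family $F_1,\ldots,F_M\subseteq\cU$ one can assign a set function $f$ with $f(\emptyset)=0$ such that the following hold.
\begin{enumerate}
\item[(a)] $f(S)$ is determined by $S$ and the sets $S\cap F_1,\ldots,S\cap F_M$.
\item[(b)] If $|S|\le k$ and $|S\cap F_i|\le\delta k$ for all $i$, then $f(S)\le1-1/e$.
\item[(c)] Suppose that $|F_i\cap F_j|\le\lambda k$ for all $i\ne j$. Then $f$ is monotone and submodular, and it takes its maximum value $1-4\delta$ on every $k$-subset of every $F_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\theta(0)=0$, and let $\theta'$ be the continuous function that equals $0$ on $[0,2\delta]$, equals $1-\delta$ on $[3\delta,1]$, equals $0$ on $[1+\delta,\infty)$, and is linear in between. Then $0\le\theta\le1-\delta$, and $\theta(x)\ge x-4\delta$ on $[0,1]$. Define $h$ by $h(0)=0$ and $1+h'=1/(1-\theta)$. The function $h$ is $C^2$ and nondecreasing, and it vanishes on $[0,2\delta]$. It satisfies
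\begin{equation}\label{eq:h}
h''\le(1-\delta)(1+h')^2\le\delta^{-2},\qquad 1+h(1)\ge\int_0^1\frac{dx}{1-x+4\delta}\ge\ln\frac1{4\delta}.
\end{equation}
Let $\chi$ equal $0$ on $[0,\delta]$ and $1$ on $[2\delta,\infty)$, with $\chi(\delta+\delta s)=6s^5-15s^4+10s^3$ for $s\in[0,1]$. Then $\chi$ is $C^2$, with $0\le\chi\le1$, $|\chi'|\le2/\delta$ and $|\chi''|\le6/\delta^2$.

For $z\in[0,1/k]^{\cU}$ write $z(F)=\sum_{u\in F}z_u$, $x_i=z(F_i)$ and $y_{ij}=z(F_i\cap F_j)$. Define
\[
U(z)=z(\cU)+\sum_ih(x_i)-\delta^{-2}\sum_{i<j}\chi(x_i)\chi(x_j)\,y_{ij}^2 .
\]
The last sum is a small correction. It restores submodularity for pairs of items that lie together in several hidden sets. Finally, set
\[
f(S)=\begin{cases}\min\{1-4\delta,\ 1-e^{-U(\mathbf 1_S/k)}\}&\text{if }|S|\le k/\delta,\\ 1-4\delta&\text{otherwise.}\end{cases}
\]
Part (a) is clear. In the situation of (b) we have $U(\mathbf 1_S/k)=|S|/k\le1$, which proves (b). From now on assume the hypothesis of (c), so that $y_{ij}\le\lambda$. We work in the region $\Omega=\{z\in[0,1/k]^{\cU}:z(\cU)\le1/\delta\}$.

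\emph{Few terms are active.} Call $i$ \emph{active} at $z$ if $x_i>\delta$. If $m=\lceil2/\delta^2\rceil\le3/\delta^2$ indices were active, inclusion--exclusion would give $z(\cU)\ge m\delta-m^2\lambda/2>1/\delta$. So at each point of $\Omega$ there are at most $2/\delta^2$ active indices and at most $2/\delta^4$ active pairs. A term of $U$ that involves an inactive index vanishes there, as do its first and second derivatives.

\emph{Derivatives of the correction.} Fix a pair $i<j$, and write $w=\chi(x_i)\chi(x_j)$ and $y=y_{ij}$. For items $u,v$ we have $|\partial_uw|\le4/\delta$ and $|\partial_u\partial_vw|\le20/\delta^2$. Hence
\begin{align*}
|\partial_u(wy^2)|&\le4\lambda^2/\delta+2\lambda\le3\lambda,\\
\big|\partial_u\partial_v(wy^2)-2w\cdot\mathbf 1[u,v\in F_i\cap F_j]\big|&\le20\lambda^2/\delta^2+16\lambda/\delta\le17\lambda/\delta .
\end{align*}
Multiply by $\delta^{-2}$ and sum over the active pairs. Each total is at most $34\lambda/\delta^7\le\delta/4$. Let $J=\{i:u,v\in F_i,\ x_i>2\delta\}$. Since $w=1$ for pairs inside $J$ and $w\ge0$ always, we obtain
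\begin{align}
\partial_uU&\ge1+\sum_{i:\,u\in F_i}h'(x_i)-\frac\delta4,\label{eq:first}\\
\partial_u\partial_vU&\le\sum_{i\in J}h''(x_i)-\delta^{-2}|J|(|J|-1)+\frac\delta4 .\label{eq:second}
\end{align}

\emph{Submodularity.} We claim that $\partial_u\partial_vU\le\partial_uU\cdot\partial_vU$ on $\Omega$. If $|J|\ne1$, then \eqref{eq:h} and \eqref{eq:second} give $\partial_u\partial_vU\le\delta/4\le(1-\delta/4)^2$, and \eqref{eq:first} gives the claim. If $J=\{i\}$, put $\alpha=1+h'(x_i)\ge1$. Then
\[
\partial_u\partial_vU\le(1-\delta)\alpha^2+\frac\delta4\le\Big(1-\frac\delta4\Big)^2\alpha^2\le\Big(\alpha-\frac\delta4\Big)^2\le\partial_uU\cdot\partial_vU .
\]
So on $\Omega$ the function $1-e^{-U}$ has positive first partial derivatives and nonpositive second partial derivatives. Integrating over edges and two-dimensional faces of the cube shows that $S\mapsto1-e^{-U(\mathbf 1_S/k)}$ is monotone and submodular on sets of size at most $k/\delta$. Taking the minimum with a constant preserves both properties. Thus, for $|S|\le k/\delta-2$ and distinct $u,v\notin S$,
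\begin{equation}\label{eq:local}
f(S+u)\ge f(S),\qquad f(S+u)+f(S+v)\ge f(S)+f(S+u+v).
\end{equation}
If $k/\delta-2<|S|\le k/\delta$, then \eqref{eq:first} gives $U(\mathbf 1_S/k)\ge(1-\delta/4)(1/\delta-2)\ge\ln\frac1{4\delta}$. So $f$ equals $1-4\delta$ on all sets of size greater than $k/\delta-2$, and \eqref{eq:local} holds for them too.

\emph{The peaks.} Let $S\subseteq F_i$ with $|S|=k$. At $z=\mathbf 1_S/k$ we have $x_i=1$ and $x_j\le\lambda$ for $j\ne i$. Hence $U(z)=1+h(1)$, and \eqref{eq:h} gives $f(S)=1-4\delta$.
\end{proof}

\subsection{The random instance}
Given $\epsilon$, set $\delta=\epsilon/20$ and $\lambda=\delta^8/200$. Define
\[
c=\lceil12/\delta\rceil,\qquad C=\lceil(4c+10)/\lambda\rceil,\qquad a=2n^{1/k},\qquad \nu=a^k=2^kn .
\]
The hypothesis of Theorem~\ref{thm:hard} now reads $1\le k\le\eta\le na^{-C}$. It implies $n\ge2^C$ and $k>C$. Take $M=\nu^{c+2}$ sets $F_1,\ldots,F_M$, and put each item in each set independently with probability
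\[
q=ka^{-c}/n .
\]

We use one tail estimate three times. Let $Y$ be binomial with mean at most $ka^{-b}$, and let $\beta>0$ satisfy $b\beta\ge4$. Then $a^{b/2}\ge4^{1/\beta}\ge e/\beta$, so Lemma~\ref{lem:chernoff} gives
\begin{equation}\label{eq:tail}
\Pr[Y\ge\beta k]\le(ea^{-b}/\beta)^{\beta k}\le\nu^{-b\beta/2}.
\end{equation}

Call the family \emph{good} if $|F_i\cap F_j|\le\lambda k$ for all $i\neq j$ and $|F_i|\ge k$ for some $i$.

\begin{lemma}\label{lem:good}
The family is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
The size of $F_i\cap F_j$ is binomial with mean $nq^2\le k^2/n\le ka^{-C}$. By \eqref{eq:tail} with $b=C$ and $\beta=\lambda$, some pair violates the first condition with probability at most $M^2\nu^{-(2c+5)}=1/\nu$. For the second condition,
\[
\Pr[|F_i|=k]\ge(n/k)^kq^ke^{-2nq}=\nu^{-c}e^{-2ka^{-c}}\ge\nu^{-c}2^{-k}\ge\nu^{-(c+1)}.
\]
The sets are independent, so the second condition fails with probability at most $e^{-\nu}$.
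\end{proof}

An offline shortlist could contain the largest hidden set. The next lemma shows that an online one cannot come close. The reason is that any shortlist gets a head start on fewer than $n$ hidden sets, and this is too few for one of them to be lucky afterwards.

\begin{lemma}\label{lem:online}
Consider an online algorithm that learns, when an item arrives, which sets $F_i$ contain it, and that shortlists at most $\eta$ items. With probability at least $1-2/n$, its shortlist satisfies $|A\cap F_i|\le\delta k$ for all $i$.
\end{lemma}
\begin{proof}
Call an index $i$ \emph{rich} for a set $B$ if $|B\cap F_i|\ge\delta k/3$. For a fixed $B$ with $|B|\le\eta$, the size of $B\cap F_i$ is binomial with mean at most $\eta q\le ka^{-C}$. By \eqref{eq:tail} with $b=C$ and $\beta=\delta/3\ge\lambda$, each index is rich with probability at most $1/M$, independently of the others. So $B$ has at least $n$ rich indices with probability at most $\binom MnM^{-n}\le1/n!$. Take a union bound over all $B$. Except with probability $2^n/n!\le1/n$, every set of size at most $\eta$ has fewer than $n$ rich indices. This includes the final shortlist.

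Now fix the arrival order and the algorithm's random bits. List the indices in the order in which they become rich for the growing shortlist, breaking ties by index. Consider the event that the $r$-th index in this list is $i$ and that it becomes rich in round $t$. This event depends only on the memberships of the first $t$ items. Conditioned on it, the number of later items in $F_i$ is binomial with mean at most $nq=ka^{-c}$. By \eqref{eq:tail} with $b=c$ and $\beta=\delta/3$, this number reaches $\delta k/3$ with probability at most $\nu^{-2}\le n^{-2}$. Hence, except with probability $1/n$, this happens for none of the first $n$ indices in the list.

Suppose that neither exception occurs. An index that never becomes rich satisfies the claim. Any other index has $|A\cap F_i|<\delta k/3+1$ in the round in which it becomes rich, and gains fewer than $\delta k/3$ items afterwards. Since $\delta k\ge3$, the total is at most $\delta k$.
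\end{proof}

\thmHard*
\begin{proof}
Our constant satisfies $C=O(\epsilon^{-9})$. Run the algorithm on the function that Lemma~\ref{lem:peaks} assigns to the random family. If the answers it receives are ever inconsistent with every monotone submodular function, let it reject all remaining items. By Lemma~\ref{lem:peaks}(a), its queries can be answered from the memberships of the items seen so far. So Lemma~\ref{lem:online} applies.

Condition on the family being good. By Lemma~\ref{lem:peaks}(c), $f$ is then a valid objective with $\OPT=1-4\delta$. By Lemmas~\ref{lem:good} and~\ref{lem:online}, with conditional probability at least $1-4/n$ the shortlist meets every $F_i$ in at most $\delta k$ items. In that case Lemma~\ref{lem:peaks}(b) bounds the value of each of its feasible subsets by $1-1/e$. Therefore some fixed good family has $\ALG\le1-1/e+4/n\le1-1/e+\delta$. On this instance,
\[
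\frac{\ALG}{\OPT}\le\frac{1-1/e+\delta}{1-4\delta}\le1-\frac1e+5\delta\le1-\frac1e+\epsilon .\qedhere
\]
\end{proof}

\subsection{Partition matroids of rank two}
The following bound plants a pair of items whose first member cannot be recognized when it arrives.

\thmRankTwo*
\begin{proof}
Take two parts $P_1,P_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, each of capacity one. Define a symmetric function $\psi(i,j)$ and its differences $d(i,j)=\psi(i,j)-\psi(i,j+1)$ for $i,j\in\{0,1,2\}$ by
\[
\psi=\begin{pmatrix}16&8&3\\8&5&2\\3&2&1\end{pmatrix},\qquad d=\begin{pmatrix}8&5&3\\3&3&2\\1&1&1\end{pmatrix}.
\]
Both are zero when $\max\{i,j\}\ge3$. Both are nonnegative and nonincreasing in each argument, and
\begin{equation}\label{eq:psi}
\psi(i+1,j)\le d(i,j)\quad\text{for all }i,j\ge0.
\end{equation}
For a set $S$ with $i$ items in $P_1$ and $j$ items in $P_2$, let $f_0(S)=16-\psi(i,j)$. Choose $u_1\in P_1$ and $u_2\in P_2$ uniformly at random. Let $f(S)=16$ if $S$ contains both, and $f(S)=f_0(S)$ otherwise.

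Under $f$, an item of $P_2$ other than $u_2$ has marginal value $0$ if $u_1,u_2\in S$, and $d(i,j)$ otherwise. The item $u_2$ has marginal value $\psi(i,j)$ if $u_1\in S$, and $d(i,j)$ otherwise. These values are nonnegative and do not increase when an item is added to $S$; for the marginal value of $u_2$ when $u_1$ is added, this is \eqref{eq:psi}. The same holds for $P_1$ by symmetry. So $f$ is monotone and submodular, and so is $f_0$. We have $\OPT=16$, and every feasible set other than $\{u_1,u_2\}$ has value at most $11$.

Couple the runs on $f$ and on $f_0$. They agree until the second of $u_1,u_2$ arrives. So the run on $f$ shortlists both items only if the run on $f_0$ shortlists at least one. The run on $f_0$ is independent of $(u_1,u_2)$, so this has probability at most $\eta/\lfloor n/2\rfloor\le3\eta/n$. For some choice of the pair, $\ALG\le11+15\eta/n$.
\end{proof}

\section{Streaming}
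In this section we implement Algorithm~\ref{alg:short} with a bounded buffer. Items may now be discarded at any time, and $f$ may be queried only on items in the buffer.

\thmStream*
\begin{proof}
Draw the $T$ window sizes in advance from the multinomial distribution. During window $t$, store $X_{t-1}$ and $P=\Top(X_{t-1},B)$, where $B$ is the part of the window seen so far. When $u$ arrives, Lemma~\ref{lem:top}(i) gives $\Top(X_{t-1},B+u)\subseteq P+u$. By Lemma~\ref{lem:top}(ii), this set equals $\Top(X_{t-1},P+u)$, which can be computed from the buffer. So the buffer never holds more than $m_T+1$ items. At the end, output the best feasible subset of $X_T$. By Lemma~\ref{lem:proxy}(a) its value is at least $f(S_T)$, and Lemma~\ref{lem:value} completes the proof.
\end{proof}

By the bound of Liu et al.~\cite{LRVZ} for cardinality constraints, a buffer independent of $n$ cannot give a constant above $1-1/e$. The ratio in Theorem~\ref{thm:stream} is therefore optimal for every $p$.

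\begin{thebibliography}{99}

\bibitem{Abdi} H.~Abdi, K.~Banihashem, M.~Hajiaghayi, S.~Kintali, and D.~Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

\bibitem{ASS} S.~Agrawal, M.~Shadravan, and C.~Stein. Submodular secretary problem with shortlists. In \emph{ITCS}, 2019.

\bibitem{BIK} M.~Babaioff, N.~Immorlica, and R.~Kleinberg. Matroids, secretary problems, and online mechanisms. In \emph{SODA}, 2007.

\bibitem{BFLS} N.~Buchbinder, M.~Feldman, S.~Liu, and S.~Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.

\bibitem{DV} S.~Dobzinski and J.~Vondr\'ak. Communication complexity of combinatorial auctions with submodular valuations. In \emph{SODA}, 2013.

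\bibitem{FMV} U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.}, 40(4), 2011.

\bibitem{FNSZ} M.~Feldman, A.~Norouzi-Fard, O.~Svensson, and R.~Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In \emph{STOC}, 2020.

\bibitem{FNSZ2} M.~Feldman, A.~Norouzi-Fard, O.~Svensson, and R.~Zenklusen. Submodular maximization subject to matroid intersection on the fly. arXiv:2204.05154, 2022.

\bibitem{Fra} P.~Frankl. An extremal problem for two families of sets. \emph{European J. Combin.}, 3, 1982.

\bibitem{HSS} E.~Hazan, S.~Safra, and O.~Schwartz. On the complexity of approximating $k$-set packing. \emph{Comput. Complexity}, 15(1), 2006.

\bibitem{HW} C.-C. Huang and J.~Ward. FPT-algorithms for the $\ell$-matchoid problem with a coverage objective. \emph{SIAM J. Discrete Math.}, 37, 2023.

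\bibitem{LRVZ} P.~Liu, A.~Rubinstein, J.~Vondr\'ak, and J.~Zhao. Cardinality constrained submodular maximization for random streams. In \emph{NeurIPS}, 2021.

\bibitem{Lov} L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, Academic Press, 1977.

\bibitem{Marx} D.~Marx. A parameterized view on matroid optimization problems. \emph{Theoret. Comput. Sci.}, 410, 2009.

\bibitem{NW} G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 3(3), 1978.

\bibitem{PP} J.~Park and H.~T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.}, 37, 2024.

\bibitem{Sha} M.~Shadravan. Submodular matroid secretary problem with shortlists. arXiv:2001.00894, 2020.

\bibitem{Sha2} M.~Shadravan. Improved submodular secretary problem with shortlists. arXiv:2010.01901, 2020.

\end{thebibliography}

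\end{document}
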